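# On the SAGA algorithm at a kink: a central limit theorem with rate $n^{3/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central limit theorem of Bercu, Fredes and Gbaguidi for the $\lambda$-SAGA algorithm requires a twice differentiable objective, and it degenerates for SAGA itself. We study SAGA with plain subgradients and step $c/n$, for $c$ large enough, on strongly convex finite sums whose minimizer lies on the kinks of hinge-type losses. We assume that the active kinks are linearly independent, that at least one summand is smooth near the minimizer, and that the multipliers satisfy strict complementarity and a Diophantine condition. When there are more summands than variables, these conditions can fail only for a null set of thresholds in the losses. We show that the error has order $1/n$, although the noise does not vanish. The rescaled error approaches a moving lattice, and its empirical distribution converges almost surely to a non-Gaussian law. Our main result is that an explicit weighted average of the iterates is asymptotically normal at rate $n^{3/2}$, with a nonzero covariance matrix.

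## 1. Introduction

Consider the minimization over $\mathbb R^d$ of a strongly convex finite sum
$$f(x)=\frac1N\sum_{k=1}^Nf_k(x),\tag{$\mathcal P$}$$
with minimizer $x^*$. The functions $f_k$ are convex, and we have access to a subgradient $G_k(x)\in\partial f_k(x)$. Bercu, Fredes and Gbaguidi (2024) introduced, for $\lambda\in[0,1]$, the algorithm
$$X_{n+1}=X_n-\gamma_nY_{n+1},\qquad Y_{n+1}=G_{U_{n+1}}(X_n)-\lambda\Big(g_{n,U_{n+1}}-\frac1N\sum_{k=1}^Ng_{n,k}\Big).\tag{$\lambda$-SAGA}$$
The indices $U_n$ are independent and uniform on $\{1,\dots,N\}$. The table is $g_{n,k}=G_k(\phi_{n,k})$, where $\phi_{1,k}=X_0$, and $\phi_{n+1,k}$ equals $X_n$ if $U_{n+1}=k$ and $\phi_{n,k}$ otherwise. We take $X_0,X_1$ deterministic and $\gamma_n=c/n$. The case $\lambda=0$ is stochastic gradient descent (SGD), and $\lambda=1$ is the SAGA algorithm of Defazio, Bach and Lacoste-Julien (2014).

For smooth objectives, Bercu, Fredes and Gbaguidi proved that $\sqrt n(X_n-x^*)$ is asymptotically normal, with a covariance proportional to $(1-\lambda)^2$. Two of their aims were to relax the Lipschitz gradient hypothesis and to obtain a limit distribution. However, their hypotheses still force differentiability at $x^*$, and their limit for SAGA is a Dirac mass.

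In quantile regression and support vector machines, $x^*$ commonly lies on the kinks of several losses. The corresponding entries of the table then keep jumping, so the usual explanation of variance reduction does not apply.

**Our contributions.** We address three questions about such a minimizer.

(a) Does SAGA still improve on the rate of SGD?

(b) What does its error look like at the correct scale?

(c) Does it satisfy a nondegenerate central limit theorem?

Under the assumptions of Section 3 and for $c$ large enough, the error has order $1/n$. At this scale it is non-Gaussian and has an arithmetic structure. Gaussian fluctuations appear at a finer scale. Let
$$\widehat X_n=\frac{6}{n(n^2-1)}\sum_{j=1}^nj\,(2j-n-1)\,X_j .\tag{1}$$
This is the slope of the least squares line through the points $(j,jX_j)$. It has no tuning parameter and can be computed from two running sums. We prove that
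$$n^{3/2}(\widehat X_n-x^*)\xrightarrow{\ \mathcal L\ }\mathcal N_d(0,\Sigma),\qquad\Sigma\ne0.$$

The difficulty is that the rescaled algorithm is a perturbation of a Markov chain with discontinuous transitions which does not mix, because it has an irrational rotation as a factor. A first equidistribution estimate leaves a remainder as large as the Gaussian fluctuation. We use that estimate to show that the frequency of the rotation drifts deterministically, and then use the drift to reduce the remainder.

**Organization of the paper.** Section 2 discusses earlier work and Section 3 gives the assumptions. The theorems are stated in Section 4, and Section 5 shows that the assumptions are generic. The proofs of the theorems are in the appendices.

## 2. Related work

On strongly convex problems, the stochastic subgradient method has an objective gap of order $1/n$ (Lacoste-Julien, Schmidt and Bach, 2012). Duchi and Ruan (2021) and Davis, Drusvyatskiy and Jiang (2024) extended the asymptotic normality theorem of Polyak and Juditsky (1992) to constrained and nonsmooth problems. Their limits have rate $\sqrt n$ and are supported on the tangent space of an active manifold. We use the same separation into tangent and normal directions, and Theorem 2 is a result of that type. Theorems 1 and 3 concern the finer scales which appear when SAGA removes the tangential noise.

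Variance reduction methods usually treat nonsmooth terms through proximal maps or duality (Defazio, 2016; Poon, Liang and Schönlieb, 2018; Song, Wright and Diakonikolas, 2021). Specially designed subgradient methods converge linearly on polyhedral problems (Yang and Lin, 2018). With full subgradients and function values, local nearly linear convergence is possible on a much larger class (Davis and Jiang, 2022). Chen et al. (2026) prove fast convergence of subgradient methods to a neighborhood of an empirical minimizer. Our subject is the asymptotic law of the unmodified SAGA recursion, and we do not claim that (1) is the fastest solver.

For deterministic methods, related fast rates are known for the Frank–Wolfe algorithm with predetermined steps (Bach, 2021; Wirth, Kerdreux and Pokutta, 2023), which is dual to a subgradient method (Bach, 2015). The weights in (1) perform a Richardson extrapolation, a device studied by Bach (2021).

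Several ideas in the proofs come from other areas. Irrational rotations and the exponent $3/2$ occur in sigma-delta quantization (Gray, 1987), where Güntürk (2004) used discrepancy and exponential sums for slowly varying inputs. Our reachability argument is inspired by the analysis of the zigzag process by Bierkens, Roberts and Zitt (2019). We also use the contraction argument of Hairer and Mattingly (2011) and the Poisson equation method of Benveniste, Métivier and Priouret (1990).

## 3. The $\lambda$-SAGA algorithm at a kink

We write $|\cdot|$ for Euclidean and operator norms, $\|\cdot\|_q$ for the norm of $\mathbf L^q$, and $\|t\|_{\mathbb Z}$ for the distance from $t$ to $\mathbb Z$. Constants $C$ may change from line to line and may depend on the problem, on $c$ and on the initial points. Let $\mathcal F_n=\sigma(U_2,\dots,U_n)$ and $G=N^{-1}\sum_kG_k$, so that $\mathbb E[Y_{n+1}|\mathcal F_n]=G(X_n)$.

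**Assumption 1.** Each $f_k$ is convex, $f$ is $\mu$-strongly convex, and $|G_k(x)|\le C(1+|x|)$.

**Assumption 2.** There are $1\le m<N$, linearly independent vectors $w_1,\dots,w_m$ and $C^3$ functions $h_k$ such that, near $x^*$ and with $w_k=0$ for $k>m$,
$$f_k(x)=h_k(x)+\langle w_k,x-x^*\rangle_+,\qquad G_k(x)=\nabla h_k(x)+w_k\mathbf 1_{\{\langle w_k,x-x^*\rangle>0\}}.$$
Let $W$ be the matrix with columns $w_1,\dots,w_m$. By optimality, there is a unique $p\in[0,1]^m$ with $\sum_k\nabla h_k(x^*)+Wp=0$. We require that $p\in(0,1)^m$.

The last assumption says that $p$ is not too well approximated by rationals. For $\ell\in\mathbb Z^m$ and $T\ge2$, put $\kappa=(W^\top W)^{-1}\ell$ and
$$c_T(\ell)=\prod_{i=1}^m\frac1{(1+|\kappa_i|)(1+|\kappa_i|/T)},\qquad S_T(p)=1+\sum_{\ell\ne0}c_T(\ell)\min\Big(T,\frac1{\|\langle\ell,p\rangle\|_{\mathbb Z}}\Big).$$

**Assumption 3.** For every $\varepsilon>0$, $S_T(p)=O(T^\varepsilon)$ as $T\to\infty$.

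For any $W$, this holds for Lebesgue almost every $p$. Indeed, comparison with integrals gives
$$\sum_\ell c_T(\ell)\le C(\log T)^m,\qquad\sum_{|\ell|>T^2}c_T(\ell)\le\frac{C(\log T)^m}{T}.\tag{2}$$
Hence $\int_{[0,1]^m}S_T(p)\,dp\le C(\log T)^{m+1}$. By the Borel–Cantelli lemma, almost every $p$ satisfies $S_{2^i}(p)\le i^{m+3}$ for large $i$, and $S_T$ is increasing in $T$.

Let $\mathcal V$ be the span of $w_1,\dots,w_m$. Denote by $Q$ and $P$ the orthogonal projections onto $\mathcal V$ and $\mathcal V^\perp$. With $p_k=0$ for $k>m$, set
$$g_k^*=\nabla h_k(x^*)+p_kw_k,\qquad H_k=\nabla^2h_k(x^*),\qquad H=\frac1N\sum_kH_k.$$
Then $\sum_kg_k^*=0$. Near $x^*$ and off the kinks, $f$ and $N^{-1}\sum_kh_k$ have the same Hessian, so $H\succeq\mu\,\mathrm{Id}$. Consequently, the operator $A=cPHP-\mathrm{Id}$ on $\mathcal V^\perp$ has eigenvalues at least $c\mu-1$.

## 4. Main results

### 4.1 Almost sure convergence

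Define the rescaled error and its two components by
$$Z_n=\frac{X_n-x^*}{\gamma_n},\qquad y_n=QZ_n,\qquad z_n=PZ_n.$$
Let $\Lambda=N^{-1}W\mathbb Z^m$, which is a lattice in $\mathcal V$, and let $\omega=N^{-1}Wp$.

**Theorem 1.** *Let $\lambda=1$ and $c\mu>3/2$, and suppose that Assumptions 1, 2 and 3 hold. There are deterministic vectors $\bar z\in\mathcal V^\perp$ and $\beta\in\mathcal V$ and a deterministic probability measure $\nu$ on $\mathcal V$ such that, almost surely:*

1. *$z_n\to\bar z$;*
2. *$y_n-n\omega-\beta\log n$ converges in the torus $\mathcal V/\Lambda$;*
3. *$n^{-1}\sum_{j\le n}\delta_{y_j}$ converges weakly to $\nu$.*

*The measure $\nu$ is absolutely continuous on $\mathcal V$. It is not Gaussian, since for all $t\ge0$,*
$$C^{-1}e^{-Ct}\le\nu(|y|\ge t)\le Ce^{-t/C}.\tag{3}$$

*Proof.* See Appendix E. ∎

**Remark 1.** Statement 2 explains the time average in statement 3. Let $\Theta$ be the limit in statement 2, and let $\chi$ be a character of the torus with $\chi(\omega)\ne1$. By martingale convergence, some atom $E$ of some $\mathcal F_{n_0}$ satisfies $\mathbb E[\chi(\Theta)|E]\ne0$. The sequence $\mathbb E[\chi(y_n)|E]$ then has a nonzero limiting modulus, while the ratio of consecutive terms tends to $\chi(\omega)$. Thus, conditionally on these finitely many initial draws, $Z_n$ has no limit in distribution.

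### 4.2 Asymptotic normality

At the scale $\sqrt n$, the factor $(1-\lambda)^2$ persists at a kink.

**Theorem 2.** *Let $\lambda\in[0,1]$ and $c\mu>1/2$, and suppose that Assumptions 1 and 2 hold. With $\Gamma=N^{-1}\sum_k(Pg_k^*)(Pg_k^*)^\top$,*
$$\sqrt n(X_n-x^*)\xrightarrow{\ \mathcal L\ }\mathcal N\Big(0,\ (1-\lambda)^2c^2\int_0^1t^A\,\Gamma\,t^A\,dt\Big),$$
*where the limit is supported on $\mathcal V^\perp$.*

*Proof.* See Appendix C. ∎

If $\Gamma\ne0$, the iterates therefore have exact order $n^{-1/2}$ for every $\lambda<1$. Our main result concerns the remaining case.

**Theorem 3.** *Let $\lambda=1$ and $c\mu>3/2$, and suppose that Assumptions 1, 2 and 3 hold. There is a deterministic matrix $\Sigma$ such that the average (1) satisfies*
$$n^{3/2}(\widehat X_n-x^*)\xrightarrow{\ \mathcal L\ }\mathcal N_d(0,\Sigma),\tag{4}$$
*with convergence of all moments. Moreover, $\langle e,\Sigma e\rangle>0$ for every $e\notin\mathcal V^\perp$. The tangential part of the last iterate satisfies*
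$$n^{3/2}\Big(P(X_n-x^*)-\frac{c\bar z}{n}\Big)\xrightarrow{\ \mathcal L\ }\mathcal N(0,\Sigma'),\tag{5}$$
*where the deterministic matrix $\Sigma'$ may be singular or zero.*

*Proof.* See Appendix F, which also gives formulas for $\Sigma$ and $\Sigma'$. ∎

**Remark 2.** The limit in (4) is centered. A fixed number of independent runs, at least two, therefore gives an asymptotically exact Student interval of width of order $n^{-3/2}$ for $\langle e,x^*\rangle$, for any $e\notin\mathcal V^\perp$.

### 4.3 Convergence rates in $\mathbf L^q$

The following bounds do not require the Diophantine condition.

**Theorem 4.** *Let $\lambda\in[0,1]$ and $c\mu>1/2$, and suppose that Assumptions 1 and 2 hold. For every $q\ge2$ there is $C_q$ such that, for all $n\ge1$,*
$$\|X_n-x^*\|_q\le\frac{C_q}{\sqrt n},\qquad\|Q(X_n-x^*)\|_q\le\frac{C_q}{n}.$$
*If $\lambda=1$ and $c\mu>1$, then also $\|X_n-x^*\|_q\le C_q/n$.*

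*Proof.* See Appendix B. ∎

**Remark 3.** Under the hypotheses of Theorem 3, the last bound is sharp by Theorem 1. For the average, (4) and Assumption 1 give
$$n^3\,\mathbb E|\widehat X_n-x^*|^2\to\operatorname{tr}\Sigma>0,\qquad\mathbb E f(\widehat X_n)-f(x^*)=O(n^{-3/2}).$$
These statements concern a fixed problem, so they do not conflict with worst-case oracle lower bounds.

## 5. Examples

Let
$$f_k(x)=h_k(x)+(\langle w_k,x\rangle-b_k)_+,\qquad G_k(x)=\nabla h_k(x)+w_k\mathbf 1_{\{\langle w_k,x\rangle>b_k\}}.$$
Here all $w_k$ are nonzero, the $h_k$ are convex and $C^3$ with Lipschitz gradients, and their mean $h$ is $\mu$-strongly convex.

Ridge quantile regression at level $\tau$ corresponds, up to additive constants, to $h_k(x)=\mu|x|^2/2-\tau\langle w_k,x\rangle$, with responses $b_k$. The support vector machine corresponds to $h_k(x)=\mu|x|^2/2$, with margins $-b_k$.

**Proposition 5.** *Let $N>d$. For Lebesgue almost every $b\in\mathbb R^N$, either no kink passes through $x^*$, or Assumptions 1, 2 and 3 hold after relabeling and absorbing the inactive hinges into the $h_k$. The second case has positive measure.*

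*Proof.* Let $I_0$ and $I_+$ be the sets of indices for which $\langle w_k,x^*\rangle-b_k$ is zero and positive, respectively. It suffices to treat each of the finitely many pairs with $I_0\neq\emptyset$. Let $W$ have columns $(w_k)_{k\in I_0}$, so that $b_{I_0}=W^\top x^*$.

If the columns are dependent, this confines $b$ to a null set. Otherwise $m=|I_0|\le d<N$, and optimality gives
$$b_{I_0}=W^\top(\nabla h)^{-1}\Big(-\frac1N\Big(Wp+\sum_{k\in I_+}w_k\Big)\Big),\qquad p\in[0,1]^m.$$
This is a Lipschitz map of $p$ into $\mathbb R^m$. It sends the null set of exceptional $p$ to a null set.

Finally, for $I_0=\{1\}$ and $I_+=\emptyset$, the map is continuous and strictly decreasing. This pattern occurs whenever $b_1$ is in its range and $b_2,\dots,b_N$ are large. ∎

## 6. Conclusion

At a generic minimizer lying on hinge-type kinks, SAGA with step $c/n$ and $c\mu>3/2$ has an error of order $1/n$, although its noise does not vanish. A weighted average removes the bias at that scale and satisfies a nondegenerate central limit theorem at rate $n^{3/2}$. We have not treated curved kinks, other step sequences, the limit law of SAGA for exceptional multipliers, or the dependence of the constants on $N$.

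## Appendix A. Some useful existing results

We use three classical results.

* **Chung's lemma** (Chung, 1954). If $t_n\ge0$ and $t_{n+1}\le(1-a/n)t_n+Cn^{-1-r}$ for large $n$, with $a>r>0$, then $t_n=O(n^{-r})$.
* **Burkholder's inequality**, combined with Minkowski's. Martingale differences satisfy $\|\sum_jD_j\|_q\le C_q(\sum_j\|D_j\|_q^2)^{1/2}$ for $q\ge2$.
* **The martingale central limit theorem** (Hall and Heyde, 1980, Theorem 3.2). If a real martingale difference array satisfies $\mathbb E\max_jD_{n,j}^2\to0$ and $\sum_jD_{n,j}^2\to v$ in probability, with $v$ constant, then $\sum_jD_{n,j}$ converges in law to $\mathcal N(0,v)$.

For random vectors $R_n$ and numbers $a_n>0$, we write $R_n\prec a_n$, or $R_n=O_\prec(a_n)$, if
$$\|R_n\|_q\le C_{q,\varepsilon}\,n^\varepsilon a_n\qquad\text{for all }q\ge2,\ \varepsilon>0.$$
The bound must be uniform in any further index. This relation is preserved by products and by maxima over polynomially many terms.

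An event holds *with overwhelming probability* if its complement has probability $O(n^{-q})$ for all $q$. If $R_n\prec a_n$, then $|R_n|\le n^\varepsilon a_n$ with overwhelming probability for each $\varepsilon>0$. The converse holds when $R_n/a_n\prec n^C$, which is the case whenever we use it.

**Lemma A.1.** *Let $B$ be symmetric with eigenvalues at least $b>0$, and put $\Pi_{j,n}=\prod_{i=j+1}^{n-1}(\mathrm{Id}-B/i)$. Then $|\Pi_{j,n}|\le C((j+1)/n)^b$, and $\Pi_{j,n}-(j/n)^B\to0$ as $j\to\infty$, uniformly in $n>j$. The solution of $t_{n+1}=(\mathrm{Id}-B/n)t_n+r_n/n$ is*
$$t_n=\Pi_{0,n}t_1+\sum_{j<n}j^{-1}\Pi_{j,n}r_j.$$
*If $t_1$ is deterministic and $\sum_{j\le n}r_j\prec n^a$, then $t_n\prec n^{a-1}+n^{-b}$.*

*Proof.* For the first two claims, diagonalize $B$ and take logarithms of the factors with large index. For the last, sum by parts and use
$$\big|j^{-1}\Pi_{j,n}-(j+1)^{-1}\Pi_{j+1,n}\big|\le Cj^{-2}(j/n)^b.\qquad∎$$

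**Lemma A.2.** *Let $(\Xi_{j+1})$ be martingale differences, bounded in every $\mathbf L^q$, such that $n^{-1}\sum_{j\le n}\Xi_{j+1}\Xi_{j+1}^\top$ converges in $\mathbf L^1$ to a deterministic matrix $\mathcal C$. Let $M_{n,j}$ be deterministic matrices with $|M_{n,j}|\le C(j/n)^{-r}$, where $0\le r<1/2$. Suppose that $M$ is continuous on $(0,1]$ and that $M_{n,j}-M(j/n)\to0$ uniformly for $\varepsilon n\le j<n$, for each $\varepsilon>0$. Then $n^{-1/2}\sum_{j<n}M_{n,j}\Xi_{j+1}$ is bounded in every $\mathbf L^q$ and converges in law to $\mathcal N(0,\int_0^1M\mathcal CM^\top)$.*

*Proof.* Burkholder's inequality gives the moment bounds. The largest summand is $O_\prec(n^{r-1/2})$. The indices $j<\varepsilon n$ contribute $O(\varepsilon^{1-2r})$ to the expected quadratic variation. For the other indices, approximate $M$ by step functions. The quadratic variation thus converges to the stated integral, and the martingale central limit theorem applies to each linear form. ∎

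## Appendix B. Proof of Theorem 4

From now on, we translate so that $x^*=0$. Taylor's formula near zero and linear growth elsewhere give, for all $x$,
$$G_k(x)=g_k^*+\big(\mathbf 1_{\{\langle w_k,x\rangle>0\}}-p_k\big)w_k+r_k(x),\tag{6}$$
where $|r_k(x)|\le L|x|$ and $|r_k(x)-H_kx|\le L|x|^2$ for some $L$. Thus $G=s+r$, where $r$ is the mean of the $r_k$ and
$$s(x)=\frac1N\sum_{k\le m}\big(\mathbf 1_{\{\langle w_k,x\rangle>0\}}-p_k\big)w_k.$$
Since $p\in(0,1)^m$, there is $\alpha>0$ with $\langle s(x),x\rangle\ge\alpha|Qx|$. Since $s(x)\in\partial f(0)$, strong convexity gives $\langle r(x),x\rangle\ge\mu|x|^2$. Hence, for any $\mu'<\mu$,
$$\begin{aligned}\langle G(x),x\rangle&\ge\mu|x|^2,\\ \langle G(x),Qx\rangle&\ge\alpha|Qx|-L|x|^2,\\ \langle G(x),Px\rangle&\ge\mu|x|^2-L|x||Qx|\ge\mu'|Px|^2-C|Qx|^2.\end{aligned}\tag{7}$$

For a linear map $\Pi$, put $a_n=\mathbb E|\Pi X_n|^q$ and $b_n=\sum_k\mathbb E|\Pi\phi_{n,k}|^q$. The table update gives
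$$b_{n+1}=(1-1/N)b_n+a_n.\tag{8}$$
Any polynomial moment bound for $\Pi X_n$ therefore also holds for $\Pi\phi_{n,k}$. The next lemma uses a Lyapunov function of the type used by Bercu, Fredes and Gbaguidi.

**Lemma B.1.** *Let $\Pi$ be an orthogonal projection, $q\ge2$ and $c\mu'>\varrho>0$. Suppose that random variables $R_n\ge0$ satisfy $\|R_n\|_q=O(n^{-\varrho})$ and*
$$\langle G(X_n),\Pi X_n\rangle\ge\mu'|\Pi X_n|^2-R_n^2,\qquad|\Pi Y_{n+1}|\le C\Big(|\Pi X_n|+\sum_k|\Pi\phi_{n,k}|+\sqrt nR_n\Big).$$
*Then $\|\Pi X_n\|_q=O(n^{-\varrho})$.*

*Proof.* For any $\eta>0$ and $0<\gamma\le c$, Taylor's formula and Young's inequality give
$$|x-\gamma y|^q\le(1+\eta\gamma)|x|^q-q\gamma|x|^{q-2}\langle x,y\rangle+C_\eta\gamma^{1+q/2}|y|^q.$$
Also $|x|^{q-2}R^2\le\eta|x|^q+C_\eta R^q$. Taking $\eta$ small, we obtain, for some $a>q\varrho$,
$$a_{n+1}\le(1-a/n)a_n+C_0n^{-2}(a_n+b_n)+Cn^{-1-q\varrho}.$$
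Let $t_n=a_n+2C_0Nn^{-2}b_n$ and $a'\in(q\varrho,a)$. By (8), $t_{n+1}\le(1-a'/n)t_n+Cn^{-1-q\varrho}$ for large $n$. Chung's lemma concludes. ∎

The first bound of Theorem 4 follows by taking $\Pi=\mathrm{Id}$, $\mu'=\mu$ and $R_n=n^{-1/2}$.

For the second, put $v_j=QX_j$. We have $|Y_{j+1}|\le d_j:=C(1+|X_j|+\sum_k|\phi_{j,k}|)$, and $d_j$ is bounded in every $\mathbf L^q$. Set $t_j=(2L|X_j|^2+\gamma_jd_j^2)/\alpha$, so that $\|t_j\|_q=O(1/j)$.

If $|v_j|\le t_j$, then $|v_{j+1}|\le t_j+\gamma_jd_j$. Otherwise, (7) and the concavity of the square root give
$$|v_{j+1}|\le|v_j|-\gamma_j\frac{\langle v_j,Y_{j+1}\rangle}{|v_j|}+\frac{\gamma_j^2d_j^2}{2|v_j|}\le|v_j|-\frac{\alpha\gamma_j}2+\gamma_jD_{j+1}.$$
Here $D_{j+1}=\langle v_j/|v_j|,G(X_j)-Y_{j+1}\rangle$, with $D_{j+1}=0$ if $v_j=0$. These are martingale differences bounded in every $\mathbf L^q$.

Let $n_0=\lceil n/2\rceil$, $R_{n_0}=|v_{n_0}|$, and $R_j=t_{j-1}+\gamma_{j-1}d_{j-1}$ for $j>n_0$. Considering the last time in $[n_0,n)$, if any, at which the first case occurs, we get
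$$|v_n|\le\max_{n_0\le j\le n}\Big(B_j-\frac{\alpha c(n-j)}{2n}\Big),\qquad B_j=R_j+\sum_{i=j}^{n-1}\gamma_iD_{i+1}.$$
For every $q'\ge2$, Burkholder's inequality yields $\|B_j\|_{q'}\le C\sqrt{n-j+1}/n$, including for $j=n_0$. For $j<n$, use $(B-t)_+^q\le|B|^{q'}t^{q-q'}$ with $q'=2q+4$. Summing over $j$ gives
$$\mathbb E|v_n|^q\le Cn^{-q}\Big(1+\sum_{i\ge1}i^{-2}\Big).$$

Finally, let $\lambda=1$. The vectors $g_k^*$ cancel in $Y_{n+1}$ and $Pw_k=0$, so (6) gives $|PY_{n+1}|\le C(|X_n|+\sum_k|\phi_{n,k}|)$. Apply Lemma B.1 with $\Pi=P$, $\varrho=1$, $\mu'\in(1/c,\mu)$ and $R_n=C(|QX_n|+\sum_k|Q\phi_{n,k}|)$. ∎

## Appendix C. Proof of Theorem 2

By Theorem 4, $\sqrt nQX_n\to0$ in $\mathbf L^2$. By (6), $u_n=PX_n$ satisfies
$$u_{n+1}=\Big(\mathrm{Id}-\frac cnPHP\Big)u_n-\frac cn\Big((1-\lambda)Pg^*_{U_{n+1}}+D_{n+1}+R_n\Big).$$
Here $D_{n+1}$ is a martingale difference with $\|D_{n+1}\|_2=O(n^{-1/2})$, and $R_n=PG(X_n)-PHu_n$ satisfies $\|R_n\|_2=O(1/n)$.

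Solve this recursion by Lemma A.1, with $B=cPHP$ on $\mathcal V^\perp$. Since $c\mu>1/2$, the contributions of $u_1$, $(D_j)$ and $(R_j)$ to $\sqrt nu_n$ tend to zero in $\mathbf L^2$. Lemma A.2 applies to the remaining sum, with $\Xi_{j+1}=Pg^*_{U_{j+1}}$ and $M(t)=-c(1-\lambda)t^A$. ∎

## Appendix D. The limiting Markov chain

A *state* is a pair $\xi=(y,\sigma)\in\mathcal V\times\{0,1\}^m$. For $1\le k\le N$, define $F_k(y,\sigma)=(y',\sigma')$ as follows. If $k\le m$, set $\sigma'_k=\mathbf 1_{\{\langle w_k,y\rangle>0\}}$. Leave all other bits unchanged, and put
$$y'=y-W(\sigma'-\sigma)-\frac1NW(\sigma-p).\tag{9}$$
Let $K\varphi=N^{-1}\sum_k\varphi\circ F_k$ be the associated Markov kernel. Its increments $y'-y$ are bounded and have mean $-s(y)$.

For every $k$, we have $y'\equiv y+\omega$ modulo $\Lambda$. Call two states *congruent* if their positions agree modulo $\Lambda$. Congruent states remain congruent, whichever indices are applied to each of them. A *word* is a finite sequence of indices.

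**Lemma D.1.**

1. *For every $R$ there is $n_0$ such that any two congruent states with positions of norm at most $R$ are sent to a common state by two words of length $n_0$.*
2. *From any state and for any $k\le m$, there are two words of equal length which lead to the same state and along which the sums of the positions differ by a nonzero multiple of $w_k$.*

*Proof.* The index $N$ changes no bit, and we call it idle. The index $k\le m$ flips bit $k$ whenever $(\sigma_k-p_k)\langle w_k,y\rangle<0$. At every step, $\tilde y=y+W\sigma$ evolves by
$$\tilde y'=\tilde y-\frac1NW(\sigma-p).\tag{10}$$

*Step 1: matching the bits.* Suppose that the two states have bit vectors $\sigma^1\ne\sigma^2$. Since $|W(\sigma^1-\sigma^2)|^2>0$, after possibly exchanging the states there is $k$ with $\sigma^1_k=1$, $\sigma^2_k=0$ and
$$\langle w_k,W(\sigma^1-p)\rangle>\langle w_k,W(\sigma^2-p)\rangle.$$
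Either the left side is positive or the right side is negative. After a number of idle steps bounded in terms of $R$, bit $k$ can therefore be flipped in one of the two copies. Flip it while the other copy idles. After at most $m$ repetitions the bits agree. The positions then differ by $W\ell/N$, where $\ell\in\mathbb Z^m$ is bounded in terms of $R$.

*Step 2: a reference path.* Fix a large integer $B$. In the first copy, inspect one bit every $B$ steps, in cyclic order. Flip the inspected bit $k$ if $(\sigma_k-p_k)\langle w_k,y\rangle<0$ and $|\langle w_k,y\rangle|\ge B$. At all other times, idle.

Let $p_*=\min_{k\le m}\min(p_k,1-p_k)$. The position moves by $O(B)$ between two inspections of the same bit. After the first round, we therefore have at all times
$$(\sigma_k-p_k)\langle w_k,\tilde y\rangle\ge p_*|\langle w_k,\tilde y\rangle|-CB.$$
By (10), $|\tilde y'|^2\le|\tilde y|^2-|\tilde y|/C+CB$. Thus $\tilde y$ stays bounded in terms of $B$ and $R$.

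As long as bit $k$ is unchanged, the coefficient of $w_k$ in $\tilde y$ moves in a fixed direction at speed at least $p_*/N$. Hence every bit flips at least twice within a time bounded in terms of $B$ and $R$. Stop then, and append $B$ idle steps.

*Step 3: moving the flips.* By (10), moving a flip of bit $k$ by $t$ steps translates the later part of the path by $\pm tw_k/N$. In the second copy, use the reference word with the first flip of each bit $k$ moved by $\pm\ell_k$ steps. Choose the signs so as to cancel the initial difference $W\ell/N$.

At corresponding flips, the two positions differ by at most $C|\ell|$, where $C$ does not depend on $B$. For $B$ large in terms of $R$, the flips keep their order and all remain possible. The two copies thus end in the same state. Further idle steps give a common length $n_0$, which proves the first claim.

For the second claim, delay each of the first two flips of bit $k$ in a reference path by one step. The final state is unchanged. If these flips are $t$ steps apart, the sum of the positions changes by $\pm tw_k/N$. ∎

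A *box* is a set $\{y\in\mathcal V:\langle w_k,y\rangle\in I_k,\ k\le m\}$, where the $I_k$ are bounded intervals, possibly reduced to points.

Choose a box $\mathcal B_0$ whose translates by $\Lambda$ cover $\mathcal V$. Remove from it its translates by the lexicographically positive vectors of $\Lambda$. What remains is a fundamental domain $\mathcal Q$ which is a finite union of boxes. Let $[y]\in\mathcal Q$ be the representative of $y$ modulo $\Lambda$.

**Lemma D.2.** *There are $\eta>0$, $\rho<1$ and probability measures $(\pi_\theta)_{\theta\in\mathcal V/\Lambda}$ with the following properties, where $\Phi(y,\sigma)=e^{\eta|y|}$. The measure $\pi_\theta$ is carried by $\{y\equiv\theta\}$, we have $\pi_\theta K=\pi_{\theta+\omega}$ and $\sup_\theta\pi_\theta(\Phi)<\infty$, and for $|\varphi|\le\Phi$,*
$$|K^j\varphi(y,\sigma)-\pi_{y+j\omega}(\varphi)|\le C\rho^j\,\Phi(y,\sigma).\tag{11}$$

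*Proof.* The increments are bounded and $\langle s(y),y\rangle\ge\alpha|y|$. For small $\eta$, Taylor's formula gives $K\Phi\le\rho_0\Phi+C$ with $\rho_0<1$. Hence there is $b>0$ such that $K^j\Phi\le\rho_0\Phi+b$ for all $j\ge1$.

Apply Lemma D.1 to the set $\{\Phi\le4b/(1-\rho_0)\}$, and put $\delta=N^{-n_0}$. Following Hairer and Mattingly (2011), let
$$\mathsf d(\xi,\xi')=\Big(1+\frac{\delta}{4b}S\Big)\mathbf 1_{\{\xi\ne\xi'\}},\qquad S=\Phi(\xi)+\Phi(\xi').$$
Take distinct congruent states and run both for $n_0$ steps.

* If $S\le4b/(1-\rho_0)$, they can be coupled to meet with probability at least $\delta$. The expected new distance is at most $1-\delta/2+\rho_0\delta S/(4b)$.
* Otherwise, under any coupling it is at most $1+\frac{1+\rho_0}2\,\delta S/(4b)$.

Since $S\ge2$, the distance contracts by a fixed factor in both cases. The new states are again congruent. Iterating, we obtain for congruent states and $|\varphi|\le\Phi$,
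$$|K^j\varphi(\xi)-K^j\varphi(\xi')|\le C\rho^j\big(\Phi(\xi)+\Phi(\xi')\big).$$
It follows that the laws after $j$ steps from $([\theta-j\omega],0)$ form a Cauchy sequence, at a geometric rate, in the total variation norm weighted by $\Phi$. Their limit $\pi_\theta$ has all the stated properties. ∎

Let $\pi=\int\pi_\theta\,d\theta$, where $d\theta$ is the uniform probability on the torus, and let $\nu$ be the law of $y$ under $\pi$. Then $\pi K=\pi$. The image of $\nu$ on the torus is uniform, so $\nu$ is absolutely continuous.

The upper bound in (3) follows from $\pi(\Phi)<\infty$. For the lower bound, $j$ idle steps have probability $N^{-j}$ and move the position by at least $c_0j$, for some $c_0>0$. By stationarity, $2\nu(|y|\ge c_0j/2)\ge N^{-j}$.

A *grid* is a finite family of hyperplanes of the form $\{\langle w_k,y\rangle=t\}$. It partitions $\mathcal V$ into cells, including cells of lower dimension.

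Call a function $g$ of the state *regular* if there is $C$ with the following property. For every $R\ge2$, there are a grid of at most $R^C$ hyperplanes and a function $g_R$ such that:

* for each $\sigma$, $g_R$ is affine in $y$ on each cell, with coefficients bounded by $R^C$;
* $|g-g_R|\le e^{-R}$ for $|y|\le R$.

A regular function has polynomial growth and is continuous outside a countable union of hyperplanes.

By a *test function* we mean a coordinate of $y$, or the indicator of $\mathcal B\times\{\sigma\}$ for a box $\mathcal B$.

**Lemma D.3.** *For a test function $\varphi$, the functions*
$$\psi(y)=\pi_y(\varphi),\qquad\widehat\varphi(y,\sigma)=\sum_{j\ge0}\big(K^j\varphi(y,\sigma)-\psi(y+j\omega)\big)$$
*are regular, and $\varphi-\psi=\widehat\varphi-K\widehat\varphi$.*

*Proof.* The convergence of the series and the identity follow from (11).

After $i\le j$ steps from $y$, the position has the form $y+i\omega+v$, with $v\in\Lambda$ and $|v|\le Cj$. All the sign tests in the first $j$ steps, and the final test of membership in a box, are thus decided by a grid of $O((j+1)^{m+1})$ hyperplanes. On its cells, $K^j\varphi$ is affine with coefficients $O(j+1)$. Likewise, on a ball of radius $R$, the map $y\mapsto[y]$ is a translation on each cell of a grid of $O(R^m)$ hyperplanes.

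Take $j_0=\lceil C_1R\rceil$. Truncate the series at $j_0$, and replace each $\psi(y+j\omega)$ by $K^{j_0}\varphi([y+(j-j_0)\omega],0)$. The resulting approximations of $\psi$ and $\widehat\varphi$ have the required form. By (11), their errors on $|y|\le R$ are at most $C\rho^{j_0}(j_0+e^{\eta R})$. This is below $e^{-R}$ if $C_1$ is large. ∎

## Appendix E. Proof of Theorem 1

### E.1 The rescaled recursion

Let $\lambda=1$. Put $\sigma_{n,k}=\mathbf 1_{\{\langle w_k,\phi_{n,k}\rangle>0\}}$ for $k\le m$, and $\xi_n=(y_n,\sigma_n)$. Define the martingale differences
$$\zeta_{n+1}=\frac1{\gamma_n}\Big(H_{U_{n+1}}(X_n-\phi_{n,U_{n+1}})-\frac1N\sum_kH_k(X_n-\phi_{n,k})\Big).$$
By Theorem 4 and (8), $Z_n$ and $\zeta_{n+1}$ are bounded in every $\mathbf L^q$. Expansion (6) gives
$$Y_{n+1}=W(\sigma_{n+1}-\sigma_n)+\frac1NW(\sigma_n-p)+\frac cn(HZ_n+\zeta_{n+1})+O_\prec(n^{-2}).$$
We also have $Z_{n+1}=Z_n-Y_{n+1}+Z_{n+1}/(n+1)$. Projecting onto $\mathcal V$ yields
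$$\xi_{n+1}=F_{U_{n+1}}(\xi_n)+(e_{n+1},0),\qquad e_{n+1}=\frac1n\big(y_{n+1}-cQ(HZ_n+\zeta_{n+1})\big)+O_\prec(n^{-2}).\tag{12}$$
In particular, $e_{n+1}\prec1/n$ and $y_{n+1}\equiv y_n+\omega+e_{n+1}$ modulo $\Lambda$.

Projecting onto $\mathcal V^\perp$ first gives $z_{n+1}-z_n\prec1/n$, and then
$$z_{n+1}=z_n-\frac1n\big(Az_n+cP(Hy_n+\zeta_{n+1})\big)+O_\prec(n^{-2}).\tag{13}$$

### E.2 Reduction to discrepancy

For a box $\mathcal B$, let $\chi_{\mathcal B}(y)=\sum_{v\in\Lambda}\mathbf 1_{\mathcal B}(y+v)$, a function on the torus. Throughout, $J$ denotes a nonempty interval of integers contained in $[n,2n]$. Set
$$\mathcal D(J)=\sup_{\mathcal B}\Big|\sum_{j\in J}\Big(\chi_{\mathcal B}(y_j)-\int\chi_{\mathcal B}\,d\theta\Big)\Big|,$$
where the supremum is over boxes whose sides have length at most one. For a test function $\varphi$, define
$$\Delta^\varphi_{j+1}=\widehat\varphi(F_{U_{j+1}}\xi_j)-K\widehat\varphi(\xi_j).$$
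These are martingale differences. They are bounded in every $\mathbf L^q$, since $\widehat\varphi$ has polynomial growth.

**Lemma E.1.** *If $\mathcal D(J)\prec a_n(J)$ with $a_n(J)\ge1$, then*
$$\sum_{j\in J}\big(\varphi(\xi_j)-\pi(\varphi)-\Delta^\varphi_{j+1}\big)\prec a_n(J).$$

*Proof.* By Lemma D.3, the summand equals
$$\big(\psi(y_j)-\pi(\varphi)\big)+\big(\widehat\varphi(\xi_j)-\widehat\varphi(\xi_{j+1})\big)+\big(\widehat\varphi(\xi_{j+1})-\widehat\varphi(F_{U_{j+1}}\xi_j)\big).$$
Take $R=n^\varepsilon$ with $\varepsilon<1$. With overwhelming probability, $|y_j|\le R-1$ and $|e_j|\le R/n$ for all $n\le j\le2n+1$. We work on this event, and the exponents $C$ below do not depend on $\varepsilon$.

For the first term, $\psi(y_j)=\psi([y_j])$ and $\pi(\varphi)=\int\psi\,d\theta$. An affine function restricted to a box is a signed mixture of indicators of boxes. Thus $\psi_R\mathbf 1_{\mathcal Q}$ is such a mixture, with boxes of sides at most one and total mass at most $R^C$. The sum of the first terms is therefore bounded by $R^C\mathcal D(J)+Cne^{-R}$.

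The second terms telescope, and their sum is bounded by $R^C$.

By (12), the third term is bounded by $R^C/n$, unless $y_{j+1}$ is within distance $R/n$ of a hyperplane of the grid of $\widehat\varphi_R$. In that case it is bounded by $R^C$. The exceptional positions are covered by $R^C$ boxes with sides at most one and volume $O(R/n)$. They are therefore visited at most $R^C(1+\mathcal D(J))$ times.

The whole sum is bounded by $n^{C\varepsilon}(1+\mathcal D(J))$, and $\varepsilon$ is arbitrary. ∎

**Lemma E.2.** *Let $T\ge2$ and $|J|\le T$. Suppose that, for some $\theta\in\mathcal V$ and $p'\in\mathbb R^m$, each $y_j$ with $j\in J$ is within distance $1/T$ of $\theta+jWp'/N+\Lambda$. Then $\mathcal D(J)\le CS_T(p')$.*

*Proof.* Work in the coordinates $W^\top y$. Enlarge or shrink each side of $\mathcal B$ by $C/T$. Convolve its indicator with the uniform probability on a centered cube of side $1/T$, and periodize. We obtain continuous functions $\chi^\pm$ such that
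$$\chi^-(\theta+jWp'/N)\le\chi_{\mathcal B}(y_j)\le\chi^+(\theta+jWp'/N).$$
Their means differ from that of $\chi_{\mathcal B}$ by $O(1/T)$.

The characters of the torus are
$$y\mapsto\exp\big(2\pi\mathrm iN\langle(W^\top W)^{-1}\ell,W^\top y\rangle\big),\qquad\ell\in\mathbb Z^m.$$
The corresponding Fourier coefficients of $\chi^\pm$ are products of Fourier transforms of intervals, and are bounded by $Cc_T(\ell)$. Along the progression $\theta+jWp'/N$, each character gives a geometric sum bounded by $\min(T,\|\langle\ell,p'\rangle\|_{\mathbb Z}^{-1})$. Summing the absolutely convergent Fourier series proves the lemma. ∎

### E.3 A first discrepancy bound and its consequences

Take $T=\lfloor n^{1/2-\varepsilon}\rfloor$. With overwhelming probability, $|e_j|\le n^{\varepsilon-1}$ on $[n,2n]$. Lemma E.2 then applies with $p'=p$ to every subinterval of length at most $T$. Splitting $J$ into such intervals and using Assumption 3, we get
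$$\mathcal D(J)\prec1+|J|\,n^{-1/2}.\tag{14}$$
Lemma E.1 and Burkholder's inequality now give
$$\sum_{j\in J}\big(\varphi(\xi_j)-\pi(\varphi)\big)\prec|J|^{1/2}.\tag{15}$$

By a dyadic decomposition, the same sum over $1\le j\le n$ is $O_\prec(n^{1/2})$. Apply the Borel–Cantelli lemma to all boxes with rational endpoints and all bit vectors. We obtain
$$\frac1n\sum_{j\le n}\delta_{\xi_j}\to\pi\quad\text{weakly, almost surely},\tag{16}$$
which proves statement 3.

Define
$$\bar y=\int y\,d\nu,\qquad\bar z=-cA^{-1}PH\bar y,\qquad\beta=\bar y-cQH(\bar y+\bar z).$$
Then (13) becomes
$$z_{n+1}-\bar z=\Big(\mathrm{Id}-\frac An\Big)(z_n-\bar z)-\frac cnP\big(H(y_n-\bar y)+\zeta_{n+1}\big)+O_\prec(n^{-2}).\tag{17}$$
Since $c\mu-1>1/2$, Lemma A.1, (15) and Burkholder's inequality give $z_n-\bar z\prec n^{-1/2}$. This proves statement 1.

Inserting this bound and (15) into (12) gives $\sum_{j\in J}(je_{j+1}-\beta)\prec|J|^{1/2}$. Summation by parts yields
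$$\sum_{j\in J}\Big(e_{j+1}-\frac\beta j\Big)\prec\frac{|J|^{1/2}}n.\tag{18}$$
The maximum of these sums over $J\subset[n,2n]$ is $O_\prec(n^{-1/2})$, which is summable along powers of two. The series $\sum_j(e_{j+1}-\beta/j)$ thus converges almost surely. Since $y_{n+1}\equiv y_n+\omega+e_{n+1}$, statement 2 follows. The properties of $\nu$ were proved in Appendix D. ∎

## Appendix F. Proof of Theorem 3

### F.1 An improved discrepancy bound

On an interval of length $n$, the bound (14) is as large as the martingale term. However, (18) shows that near time $t$ the rotation has the deterministic frequency $\omega+\beta/t$. This allows us to use longer blocks.

**Lemma F.1.** *Uniformly in $J\subset[n,2n]$, we have $\mathcal D(J)\prec n^{2/5}$.*

*Proof.* Let $T=\lfloor n^{3/5}\rfloor$ and write $\beta=W\beta'/N$. By (18), for $n\le t\le j\le\min(t+T,2n)$,
$$\sum_{i=t}^{j-1}\Big(e_{i+1}-\frac\beta t\Big)\prec\frac{\sqrt T}n+\frac{T^2}{n^2}\le2n^{-7/10}.$$
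With overwhelming probability, all these sums have norm less than $1/T$. Lemma E.2 then gives $\mathcal D([t,t+T))\le CS_T(p+\beta'/t)$ for every such block contained in $[n,2n]$.

For each residue modulo $T$, split $J$ into full blocks starting in that residue class and at most two shorter intervals. Averaging over the residues gives
$$\mathcal D(J)\le2\max_{|J'|\le T}\mathcal D(J')+\frac CT\sum_{t=n}^{2n}S_T(p+\beta'/t).\tag{19}$$
The first term is $O_\prec(n^{1/10})$ by (14).

Fix $\ell$ with $0<|\ell|\le T^2$. Put $u=\langle\ell,p\rangle$ and $v=\langle\ell,\beta'\rangle$, so that $|v|\le Cn^{6/5}$. We claim that
$$\sum_{t=n}^{2n}\min\big(T,\|u+v/t\|_{\mathbb Z}^{-1}\big)\le Cn\log n\,\min\big(T,\|u\|_{\mathbb Z}^{-1}\big).\tag{20}$$
This is immediate if $\|u\|_{\mathbb Z}\le1/T$ or $|v|\le n\|u\|_{\mathbb Z}/2$.

In the remaining case, let $1/T\le\delta\le1/2$. On $[n,2n]$, the monotone function $t\mapsto v/t$ has slope at least $|v|/(4n^2)$ in absolute value, and its range has length $|v|/(2n)$. The number of integers $t$ with $\|u+v/t\|_{\mathbb Z}\le\delta$ is therefore at most
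$$\Big(\frac{|v|}n+2\Big)\Big(\frac{8\delta n^2}{|v|}+1\Big)\le\frac{C\delta n}{\|u\|_{\mathbb Z}}.$$
Here we used $n/|v|\le2/\|u\|_{\mathbb Z}$, $|v|/n\le Cn^{1/5}$ and $\delta n\ge n^{2/5}$. Summing over dyadic values of $\delta$ proves (20).

Multiply (20) by $c_T(\ell)$ and sum over $\ell$, using (2) for $|\ell|>T^2$. This gives
$$\sum_{t=n}^{2n}S_T(p+\beta'/t)\le Cn(\log n)^mS_T(p).$$
By Assumption 3, the second term of (19) is $O_\prec(n/T)=O_\prec(n^{2/5})$. ∎

Apply Lemma E.1 to the coordinates of $y$. From now on, $\psi$, $\widehat\varphi$ and $\Delta_{j+1}$ denote the corresponding $\mathcal V$-valued quantities. A dyadic decomposition gives
$$\sum_{j\le n}\big(y_j-\bar y-\Delta_{j+1}\big)\prec n^{2/5}.\tag{21}$$

### F.2 The quadratic variation

Put $\Delta'_{j+1}=P(H\Delta_{j+1}+\zeta_{j+1})$ and $\Xi_{j+1}=(\Delta_{j+1},\Delta'_{j+1})$.

**Lemma F.2.** *The averages $n^{-1}\sum_{j\le n}\Xi_{j+1}\Xi_{j+1}^\top$ converge in $\mathbf L^1$ to a deterministic matrix $\mathcal C$. Its first diagonal block is*
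$$\Gamma_0=\frac1N\sum_k\int(\widehat\varphi\circ F_k-K\widehat\varphi)(\widehat\varphi\circ F_k-K\widehat\varphi)^\top d\pi,$$
*and $\Gamma_0$ is positive definite on $\mathcal V$.*

*Proof.* Fix $r\ge1$ and consider the window $\mathcal W_j=(\xi_j,U_{j+1},\dots,\xi_{j+r},U_{j+r+1})$. Let $\mathcal W_j^\circ$ be the window obtained by running the chain (9) from $\xi_j$ with the same indices.

Almost surely $e_j\to0$. Hence, for any $\delta>0$, $\mathcal W_j-\mathcal W_j^\circ\to0$ along those $j$ for which $y_j$ is at distance more than $\delta$ from a fixed finite grid. By (16) and the absolute continuity of $\nu$, the upper density of the other indices tends to zero with $\delta$.

Let $g$ be bounded and Lipschitz. The variables $g(\mathcal W_j^\circ)-\mathbb E[g(\mathcal W_j^\circ)|\mathcal F_j]$ are bounded and are uncorrelated at lags greater than $r$, so their averages tend to zero almost surely. The conditional expectation is a bounded function of $\xi_j$ which is continuous $\pi$-almost everywhere. By (16), the empirical law of the windows $\mathcal W_j$ therefore converges almost surely to the law of a window of the stationary chain. Our moment bounds give uniform integrability. Consequently, the averages of any almost everywhere continuous function of the window with polynomial growth converge in $\mathbf L^1$.

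By Lemma D.3, $\Delta_{j+r+1}$ is such a function of $\mathcal W_j$. Let $E_j$ be the event that every index occurs among $U_{j+1},\dots,U_{j+r}$. On $E_j$, each $\phi_{j+r,k}$ is an iterate $X_i$ with $j\le i<j+r$, where $i$ is determined by these indices. Moreover, by (13),
$$(X_{j+r}-X_i)/\gamma_{j+r}=y_{j+r}-y_i+O_\prec(1/j).$$
Thus $\zeta_{j+r+1}\mathbf 1_{E_j}$ is also such a function, up to $O_\prec(1/j)$.

The averages of $\Xi_{j+r+1}\Xi_{j+r+1}^\top\mathbf 1_{E_j}$ therefore converge in $\mathbf L^1$ to a deterministic matrix $\mathcal C_r$. The complementary events contribute $O((1-1/N)^{r/2})$ in $\mathbf L^1$, uniformly in $n$. Letting $r\to\infty$ proves the convergence and identifies $\Gamma_0$.

Suppose that $e\in\mathcal V$ and $\langle e,\Gamma_0e\rangle=0$. For the stationary chain, all the increments $\langle e,\Delta\rangle$ then vanish almost surely. Every word has positive probability. Hence, for $\pi$-almost every initial state $\xi^0$ and every finite path $\xi^0,\dots,\xi^t$ of (9), Lemma D.3 gives
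$$\sum_{i<t}\langle e,y^i\rangle=\sum_{i<t}\langle e,\psi(y^0+i\omega)\rangle+\langle e,\widehat\varphi(\xi^0)-\widehat\varphi(\xi^t)\rangle.$$
The right side depends only on $t$ and on the endpoints. The second part of Lemma D.1 forces $\langle e,w_k\rangle=0$ for every $k\le m$. Thus $e=0$. ∎

### F.3 End of the proof

Use Lemma A.1 with $B=A$. By (21), we may replace $y_j-\bar y$ by $\Delta_{j+1}$ in (17). With $\delta=\min(1/10,\,c\mu-3/2)>0$, this gives
$$z_n-\bar z=-c\sum_{j<n}j^{-1}\Pi_{j,n}\Delta'_{j+1}+O_\prec(n^{-1/2-\delta}).\tag{22}$$
Let $\mathcal C'$ be the second diagonal block of $\mathcal C$. Lemmas A.2 and F.2 prove (5), with
$$\Sigma'=c^4\int_0^1t^{A-\mathrm{Id}}\,\mathcal C'\,t^{A-\mathrm{Id}}\,dt.$$

The weights in (1) sum to one, and $\sum_{j\le n}(2j-n-1)=0$. Therefore
$$n^{3/2}(\widehat X_n-x^*)=\frac{n^2}{n^2-1}\,\frac{6c}{\sqrt n}\sum_{j=1}^n\frac{2j-n-1}n\big((y_j-\bar y)+(z_j-\bar z)\big).$$
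Apply (21) and summation by parts to the first component, and (22) to the second. Up to $O_\prec(n^{-\delta})$, the right side equals
$$\frac{6c}{\sqrt n}\sum_{j<n}\Bigg(\frac{2j-n-1}n\,\Delta_{j+1}-\frac cj\sum_{i=j+1}^n\frac{2i-n-1}n\,\Pi_{j,i}\,\Delta'_{j+1}\Bigg).$$

Let $a=\min(c\mu-1,3/4)>1/2$. By Lemma A.1, the matrix multiplying $n^{-1/2}\Xi_{j+1}$ is bounded by $C(j/n)^{a-1}$. It converges, in the sense of Lemma A.2, to the linear map
$$M(t)(\Delta,\Delta')=6c(2t-1)\Delta-\frac{6c^2}t\int_t^1(2u-1)\,(t/u)^A\,du\;\Delta'.$$
Lemma A.2 gives (4) with
$$\Sigma=\int_0^1M(t)\,\mathcal C\,M(t)^\top dt.$$
It also gives boundedness in every $\mathbf L^q$, and hence convergence of all moments.

Finally, the function $t\mapsto\langle e,M(t)\mathcal CM(t)^\top e\rangle$ is nonnegative and continuous on $(0,1]$. At $t=1$ it equals $36c^2\langle Qe,\Gamma_0Qe\rangle$, which is positive when $e\notin\mathcal V^\perp$ by Lemma F.2. Thus $\langle e,\Sigma e\rangle>0$. ∎
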